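# Positive Linear Attention Soft-Thresholds the Query–Key Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax attention is often distilled into linear attention with $m$ nonnegative features. Existing theory bounds the error of particular feature maps, but does not say what the best student computes or what loss it reaches. We answer both questions for Gaussian queries and keys. Suppose that the logits have bounded variance, that $m\to\infty$, and that $m=o(n)$ for context length $n$. Then *every* near-optimal student converges to another softmax attention. Its query–key matrix is the teacher's, with the singular values soft-thresholded until their sum is at most $\log m$. The optimal loss is half the squared Frobenius norm of the part removed. This holds even if the student chooses its features after seeing the context, uses nonnegative gates, or adds a sliding window of length $o(n)$. For logits of any size, we determine the optimal long-context loss to first order. The results are asymptotic in $m$, and they fail for features of both signs.

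## 1 INTRODUCTION

Linear attention replaces the exponential kernel of softmax attention by an inner product of $m$ features, which makes the cost linear in the context length (Katharopoulos et al., 2020). The features are commonly nonnegative, so that the attention weights form probability distributions (Choromanski et al., 2021). A trained transformer can be converted by *distillation*, in which the features are learned by minimizing the cross-entropy to the softmax weights (Zhang et al., 2024).

The optimum of this objective is not understood. Linear attention tends to give flatter weights than softmax attention (Qin et al., 2022; Zhang et al., 2024), and it is not known how much of the flattening better features could remove. Nishikawa et al. (2025) single out the choice of $m$ as a central unresolved question, and give sufficient values. A full answer requires the least loss achievable with $m$ features and a description of the students that achieve it.

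We provide both for Gaussian tokens with logits of bounded variance. A budget of $m$ nonnegative features acts exactly as the constraint $\|T\|_*\le\log m$ on the nuclear norm of the query–key matrix. The best student keeps the large singular directions of the teacher and discards the small ones. For isotropic tokens it is the teacher at a higher temperature. Learned features, context-dependent features and nonnegative gates do not change this limit.

## 2 RELATED WORK

**Positive features.** Choromanski et al. (2021) introduced positive random features. Likhosherstov et al. (2022, 2023) minimized their variance within parametric families, and Nishikawa et al. (2025) bounded their error through the degrees of freedom of the kernel. These works analyze particular constructions, whereas we optimize over all nonnegative factorizations. Our optimal student uses the features of Choromanski et al. and the balancing of queries and keys of Likhosherstov et al. (2023), applied to a thresholded matrix.

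**Lower bounds for attention.** Alman and Song (2023) prove conditional time lower bounds. Opazo (2026) proves an exponential lower bound on the feature dimension for Boolean inputs. Sui et al. (2026) relate the rank needed for uniform approximation to the geometry of the tokens. Our question concerns the exact loss at every budget, and its minimizers.

**Common information.** Wyner's (1975) common information bounds the logarithm of nonnegative rank from below (Braun and Pokutta, 2013). Sula and Gastpar (2021, 2022) computed a relaxed version for Gaussian vectors by water-filling. Theorem 2 reduces the long-context loss to their formula, using soft covering (Wyner, 1975; Cuff, 2013) for the upper bound. That argument needs fixed features and an infinite context, and it does not identify the minimizers. Theorem 1 has a different proof.

**Bilinear forms under product distributions.** Coker et al. (2022) bound the mean output of a factorized Bayesian network by a product of two mean shifts, each controlled by a Kullback–Leibler budget. Lemma 9 is an estimate of this kind for the whole law of a bilinear form, over arbitrary subsets of a sample and with the sharp constant. Chakrabarti and Regev (2012) prove anticoncentration of inner products on large product sets. We also use the optimality condition for mixtures of Lindsay (1983) and the truncation argument for importance sampling of Chatterjee and Diaconis (2018).

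## 3 BACKGROUND

**Softmax attention.** Let $q_1,\dots,q_n,k_1,\dots,k_n$ be independent with law $\gamma=\mathcal N(0,I_d)$. Query $i$ sees the keys $j\le n_i$, where either $n_i=n$ (bidirectional) or $n_i=i$ (causal). For $M\in\mathbb R^{d\times d}$, set
$$A^M_{ij}=\frac{\exp(q_i^\top Mk_j)}{\sum_{l\le n_i}\exp(q_i^\top Mk_l)}\qquad(j\le n_i).$$
The teacher is $A^S$, and its logits have variance $\|S\|_F^2$. Scaled dot-product attention (Vaswani et al., 2017) on tokens with covariances $\Sigma_q,\Sigma_k$ corresponds to $S=\Sigma_q^{1/2}\Sigma_k^{1/2}/\sqrt d$.

**Positive students.** Positive linear attention has weights $B_{ij}\propto\phi(q_i)^\top\psi(k_j)$, with $\phi,\psi\colon\mathbb R^d\to[0,\infty)^m$. We allow a larger class. A matrix has nonnegative rank at most $m$ if it is a sum of $m$ nonnegative matrices of rank at most one. Fix a window length $\nu=o(n)$. Let $\mathcal B_m$ consist of the row-stochastic matrices $B$, supported on the visible entries, such that $B_{I\times J}$ has nonnegative rank at most $m$ whenever $I$ and $J$ are intervals more than $\nu$ apart.

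This class contains positive linear attention with nonnegative gates and arbitrary weights inside the window. It also contains attention through $m$ latent tokens. The student may depend on all the tokens.

**Losses.** Up to the entropy of the teacher, the distillation loss is
$$\mathcal L(B)=\frac1n\sum_{i,j}A^S_{ij}\log\frac{A^S_{ij}}{B_{ij}}.$$
We compare attention matrices by $\mathrm{TV}(B,B')=\frac1{2n}\sum_{i,j}|B_{ij}-B'_{ij}|$.

**Soft-thresholding.** Write $R=\log m$ and let $s_1,\dots,s_d$ be the singular values of $S$. Let $\tau\ge0$ be the smallest number with $\sum_i(s_i-\tau)_+\le R$. Define $T$ by replacing each $s_i$ with $(s_i-\tau)_+$, and put
$$D=S-T,\qquad\Delta=\|D\|_F.$$
Thus $T$ is the Frobenius projection of $S$ onto $\{M:\|M\|_*\le\log m\}$. Since $\tau(s-\tau)_+\le s^2/4$,
$$\|D\|_{\rm op}\le\tau,\qquad\operatorname{tr}(DT^\top)=\tau R\le\|S\|_F^2/4.\tag{1}$$

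## 4 THE OPTIMAL STUDENT IS A THRESHOLDED SOFTMAX

### 4.1 Logits of Bounded Variance

Let $\Phi$ be the standard normal distribution function.

**Theorem 1** (*Convergence to thresholded softmax*). Let $n\to\infty$, with $d,S,m$ depending on $n$. Assume that $\|S\|_F\le\beta$ for a fixed $\beta$, that $m\to\infty$, and that $m/n\to0$. Attention may be bidirectional or causal.

(i) Uniformly over $B\in\mathcal B_m$,
$$\mathcal L(B)\ge\tfrac12\Delta^2+\tfrac14e^{-\Delta^2}\,\mathrm{TV}(B,A^T)^2-o_P(1),$$
$$\mathrm{TV}(B,A^S)\ge2\Phi(\Delta/2)-1-o_P(1).$$

(ii) There are nonnegative feature maps of dimension $m$, chosen without seeing the tokens, whose attention matrix satisfies
$$\mathcal L(B)=\tfrac12\Delta^2+o_P(1),\qquad\mathrm{TV}(B,A^S)=2\Phi(\Delta/2)-1+o_P(1).$$

Consequently, every student $\widehat B\in\mathcal B_m$ whose loss is within $o_P(1)$ of the infimum satisfies $\mathrm{TV}(\widehat B,A^T)\to0$ in probability.

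There is no condition on $d$. Some condition on $m/n$ is necessary, because the teacher itself belongs to $\mathcal B_n$.

### 4.2 Logits of Any Size

With fixed features and an infinite context, the teacher attends to keys with law $\mathcal N(S^\top q,I)$. The student attends with law $B_q(dk)\propto\phi(q)^\top\psi(k)\,\gamma(dk)$. Define
$$\ell_m(S)=\inf_{\phi,\psi\ge0}\ \mathbb E_{q\sim\gamma}\,\mathrm{KL}\big(\mathcal N(S^\top q,I)\,\|\,B_q\big),$$
where the infimum is over $m$-dimensional features with $\psi$ integrable and $B_q$ well defined. For $R\ge0$, let $\sigma\ge0$ be the smallest number with $\sum_i(\operatorname{arsinh}s_i-\operatorname{arsinh}\sigma)_+\le R$, and put
$$F_S(R)=\tfrac12\sum_i\log\big(1+\min(s_i,\sigma)^2\big).$$

**Theorem 2** (*Long-context loss*). There is a universal sequence $\varepsilon_m\to0$ such that, for all $d$, $S$ and $m$,
$$F_S(\log m)\le\ell_m(S)\le F_S(\log m)+\varepsilon_m\big(1+F_S(0)\big).$$

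Here $F_S(0)=\frac12\log\det(I+SS^\top)$ is the loss of the best student that ignores the query.

### 4.3 Influence of the Spectrum and the Number of Features

For isotropic tokens, thresholding rescales $S$. Theorem 1 then reads as follows.

**Corollary 3** (*A ceiling on the inverse temperature*). In Theorem 1, let $S=\beta I/\sqrt d$ and $\log m/\sqrt d\to\alpha$. The optimal loss tends to $\frac12(\beta-\alpha)_+^2$. Every near-optimal student converges in TV to softmax attention with logits $\min(\alpha,\beta)\,q_i^\top k_j/\sqrt d$.

With polynomially many features in $d$ we have $\alpha=0$, so the optimal student is mean pooling. Suppose instead that $S$ has a fixed number of singular values of order one above a flat bulk of size $\beta/\sqrt d$. A polynomial budget then preserves the large directions and erases the bulk.

### 4.4 Proof Sketch

The proof of Theorem 1 follows one statistic, the residual logit $w_{ij}=q_i^\top Dk_j$. Under the teacher it is approximately $\mathcal N(\tau R+\Delta^2,\Delta^2)$. Under $A^T$ it is approximately $\mathcal N(\tau R,\Delta^2)$.

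**Step 1: Large rectangles.** Selecting $s$ queries can shift them by about $\sqrt{2\log(n/s)}$, and selecting $t$ keys can shift them by about $\sqrt{2\log(n/t)}$. Either shift alone has a negligible effect on $w$. Together they move it by at most about $\tau\log(n^2/st)$. So on every rectangle of area at least of order $n^2/m$, the residual is asymptotically dominated by $\mathcal N(\tau R,\Delta^2)$.

**Step 2: Positive students.** A matrix of nonnegative rank $m$ is a nonnegative combination of rectangles. Its small rectangles can carry mass only on entries much larger than $1/n$, and the teacher puts little mass on any set of such entries. Elsewhere the student inherits the bound of Step 1.

**Step 3: Optimality.** The ratio $A^S/A^T$ is close to $\exp(w-\tau R-\Delta^2/2)$. By Step 2, a truncation of this ratio has mean at most about one under every student. This is the first-order condition for $A^T$ to be optimal, and strict convexity of the loss gives convergence. Random features show that $A^T$ is attainable.

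## 5 SIGNED FEATURES

Theorem 1 needs nonnegative *features*, and nonnegative weights are not enough. The standard Taylor features (Zhang et al., 2024) show this.

**Proposition 4** (*Signed counterexample*). For all $\beta,\varepsilon>0$ there is an even $p$ with the following property. If $\|S\|_F\le\beta$, the weights $B_{ij}\propto\sum_{l\le p}(q_i^\top Sk_j)^l/l!$ are positive, come from $\binom{d+p}{p}$ real features, and satisfy $\limsup_n\mathbb E\,\mathrm{TV}(B,A^S)\le\varepsilon$.

## 6 DISCUSSION

**What can learning the features achieve?** In the regime of Theorem 1, it can find the matrix $T$. Once $T$ is known, random features are optimal among all positive students. The remaining flattening comes from the nonnegativity constraint, and further training cannot remove it.

**Does this contradict successful distillation?** No. Trained heads may have quickly decaying spectra, and their tokens are neither Gaussian nor independent. Our results also concern attention weights, and a model can perform a task well without reproducing them. Finally, our error terms decay slowly in $m$, so the formulas are not numerical guarantees at current feature dimensions.

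## 7 OPEN PROBLEMS

Theorem 2 gives a value but no minimizer, and it assumes an infinite context.

**Open Problem 5.** Describe the optimal student in $\mathcal B_m$ when $\|S\|_F^2$ and $\log m$ are both of order $\log n$.

Step 1 uses the exact constant in Gaussian concentration.

**Open Problem 6.** Which convex set replaces the nuclear-norm ball for non-Gaussian tokens?

# APPENDIX

## A Map of the Appendix and Preliminaries

Appendices B, C and D carry out Steps 1, 2 and 3, which prove Theorem 1(i). Appendix E proves part (ii). Appendices F and G prove Theorem 2 and Proposition 4.

We use Gaussian concentration in the following form (Boucheron et al., 2013). An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le L^2$ and $\mathbb P(f-\mathbb Ef\ge Lu)\le e^{-u^2/2}$ for $u\ge0$. Throughout, $Z\sim\mathcal N(0,1)$.

For an array $h$, or a function evaluated at the pairs $(q_i,k_j)$, write
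$$\langle h\rangle=\frac1n\sum_i\frac1{n_i}\sum_{j\le n_i}h_{ij}.$$
Put $a_{ij}=n_iA^S_{ij}$, $a^*_{ij}=n_iA^T_{ij}$ and $b_{ij}=n_iB_{ij}$. Then $\langle a\rangle=\langle a^*\rangle=\langle b\rangle=1$, and
$$\mathcal L(B)=\langle a\log(a/b)\rangle,\qquad\mathrm{TV}(B,A^T)=\langle(a^*-b)_+\rangle.$$
Let $P_M$ be the law of $(q,M^\top q+\xi)$ for independent $q,\xi\sim\gamma$, and let $\mathbb E_M$ be its expectation. Its density with respect to $P_0=\gamma\otimes\gamma$ is
$$L_M(q,k)=\exp\big(q^\top Mk-\tfrac12|M^\top q|^2\big).$$
Since $\mathbb E_0L_M\log L_M=\frac12\|M\|_F^2$, the densities with $\|M\|_F\le\beta$ are uniformly integrable.

**Lemma 7** (*Averages*). If $h=h_n$ is uniformly integrable under $P_0$, then $\mathbb E|\langle h\rangle-\mathbb E_0h|\to0$. Moreover, $\mathbb E\langle|a-L_S|\rangle\to0$ and $\mathbb E\langle|a^*-L_T|\rangle\to0$.

*Proof.* Let $\bar h_i$ be the mean of $h$ over the visible entries of row $i$. If $|h|\le\Lambda$, then
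$$\frac1n\sum_i\mathbb E\big|\bar h_i-\mathbb E_0[h\mid q_i]\big|\le\frac\Lambda n\sum_in_i^{-1/2}\le\frac{2\Lambda}{\sqrt n}.$$
The average of the $\mathbb E_0[h\mid q_i]$ is within $\Lambda/\sqrt n$ of $\mathbb E_0h$ in $L^1$. By truncation, both errors vanish for uniformly integrable $h$. For $h=L_S$ we have $\mathbb E_0[h\mid q]=1$ and $a_{ij}=h_{ij}/\bar h_i$, so $\langle|a-L_S|\rangle=\frac1n\sum_i|\bar h_i-1|$. The same argument applies to $T$. ∎

By Lemma 7 and the concavity of $\Phi$ on $[0,\infty)$,
$$\mathrm{TV}(A^S,A^T)=\mathbb E\big[2\Phi(|D^\top q|/2)-1\big]+o_P(1)\le2\Phi(\Delta/2)-1+o_P(1).\tag{2}$$

It suffices to prove Theorem 1(i) along subsequences on which $\Delta$ converges. If $\Delta\to0$, it follows from (2) and Pinsker's inequality $\mathcal L(B)\ge2\,\mathrm{TV}(B,A^S)^2$. **Until the end of Appendix D, assume that $\Delta$ has a positive limit.** By (1), $\tau=O(1/R)$.

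**Lemma 8** (*Law of the residual*). Let $w=q^\top Dk$ and $g=w-\tau R-\Delta^2/2$. Then $g$ is asymptotically $\mathcal N(\Delta^2/2,\Delta^2)$ under $P_S$ and $\mathcal N(-\Delta^2/2,\Delta^2)$ under $P_T$. Under both laws, $\log(L_S/L_T)-g\to0$ in probability.

*Proof.* Under $P_M$ with $M\in\{S,T\}$, we have $w=q^\top DM^\top q+q^\top D\xi$. The first term has variance at most $2\tau^2\beta^2\to0$. Its mean is $\tau R+\Delta^2$ for $M=S$ and $\tau R$ for $M=T$. Given $q$, the second term is $\mathcal N(0,|D^\top q|^2)$, where $|D^\top q|^2$ has mean $\Delta^2$ and variance at most $2\tau^2\Delta^2$.

Finally, $\log(L_S/L_T)=w-\frac12q^\top(SS^\top-TT^\top)q$. The matrix $SS^\top-TT^\top=DS^\top+TD^\top$ has trace $2\tau R+\Delta^2$ and Frobenius norm at most $2\tau\beta$. ∎

## B The Residual on Large Rectangles

**Lemma 9.** Fix $y\in\mathbb R$, $c\in(0,1)$ and $\delta\in(0,1/10)$, and put $p=\Phi(-y/\Delta)$. With probability tending to one, all $I,J\subset[n]$ with $|I||J|\ge cn^2/m$ satisfy
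$$\#\{(i,j)\in I\times J:w_{ij}>\tau R+y\}\le(p+7\delta)|I||J|.$$

*Proof.* The statement is symmetric under exchanging queries with keys and $D$ with $D^\top$. So it suffices to treat $s=|I|\le t=|J|$. Take $n$ large enough that $m\le cn$. Then
$$s\ge s_0:=\frac{cn}m\to\infty,\qquad t\ge\sqrt n,\qquad\frac nt\le s,\qquad\log\frac ns+\log\frac nt\le R+\log\frac1c.\tag{3}$$

**The queries.** Put $x_i=D^\top q_i$. We claim that, with probability tending to one, every $I'\subset[n]$ of size $s'\ge\delta s_0$ satisfies
$$\Big|\frac1{s'}\sum_{i\in I'}x_i\Big|\le\chi(s'):=\frac\Delta{\sqrt{s'}}+\tau\sqrt{2\log(n/s')+4}.\tag{4}$$
For fixed $I'$, the left side is a $(\tau/\sqrt{s'})$-Lipschitz function of a standard Gaussian vector, with mean at most $\Delta/\sqrt{s'}$. So (4) fails with probability at most $(s'/n)^{s'}e^{-2s'}$. There are at most $(en/s')^{s'}$ such sets, and $\sum_{s'\ge\delta s_0}e^{-s'}\to0$.

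Concentration also gives $\big||x_i|-\Delta\big|\le\tau(1+2\sqrt R)=o(1)$, except with probability $2m^{-2}$. By Markov's inequality, at most $\delta s_0$ indices violate this bound, except with probability $2/(\delta cm)\to0$. Fix queries with both properties.

**One Gaussian key.** Let $H_I(k)$ be the fraction of $i\in I$ with $x_i^\top k>\tau R+y$, and put $\theta=\delta/(8e)$. We show that, for large $n$ and all $I,t$ satisfying (3),
$$\gamma\{k:H_I(k)>p+4\delta\}\le\theta t/n.\tag{5}$$

Let $H_I^\circ(h)$ be the fraction of $i\in I$ with $x_i^\top h>y-\eta$. For a small enough constant $\eta>0$, the bound on the norms gives $\mathbb E_{h\sim\gamma}H_I^\circ(h)\le p+2\delta$. By Markov's inequality, the closed set $\mathcal C=\{H_I^\circ\le p+3\delta\}$ has Gaussian measure at least $\delta/2$.

The distance to $\mathcal C$ is $1$-Lipschitz and vanishes on $\mathcal C$, so its mean is at most $\sqrt{2\log(2/\delta)}$. Outside a set of measure $\theta t/n$, we can therefore write $k=h+v$ with $h\in\mathcal C$ and
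$$|v|\le\rho:=\sqrt{2\log(2/\delta)}+\sqrt{2\log(n/\theta t)}.$$
Fewer than $\delta s$ indices satisfy $x_i^\top v>\rho\,\chi(\delta s)$. Otherwise these indices would violate (4), since $\chi$ is decreasing. By (3), uniformly in $s$ and $t$,
$$\rho\,\chi(\delta s)\le2\tau\sqrt{\log\tfrac ns\,\log\tfrac nt}+O\Big(\sqrt{\tfrac{\log s}s}\Big)+O(\tau\sqrt R)\le\tau R+o(1).$$
This is at most $\tau R+\eta$ for large $n$. Hence $H_I(k)\le H_I^\circ(h)+\delta\le p+4\delta$, which proves (5).

**The sampled keys.** There are too many sets $I$ for a union bound, so we subsample them. Let $\ell=\lceil\delta^{-2}\log n\rceil$. For $u\in[n]^\ell$, define $H_u$ like $H_I$, counting multiplicities, and put $\mathcal Z_u=\{k:H_u(k)>p+5\delta\}$.

The number $N_u$ of keys in $\mathcal Z_u$ is binomial. A binomial variable is at least $N$ with probability at most $2^{-N}$ whenever $N$ is at least $2e$ times its mean. So, except with probability $n^\ell2^{-\delta\sqrt n}\to0$,
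$$N_u<\max\big(2en\,\gamma(\mathcal Z_u),\ \delta\sqrt n\big)\quad\text{for all }u.\tag{6}$$

Assume (6). Suppose that, for some $I$ and $t$, at least $\delta t$ keys have $H_I(k_j)>p+6\delta$. Draw $u$ uniformly from $I^\ell$. For each $k$, Hoeffding's inequality gives $|H_u(k)-H_I(k)|<\delta$ except with probability $2n^{-2}$. Thus all those keys lie in $\mathcal Z_u$ with probability at least $1-2/n$. Also, by (5),
$$\mathbb E_u\gamma(\mathcal Z_u)\le\theta t/n+2n^{-2}\le2\theta t/n.$$
So some $u$ has both $N_u\ge\delta t$ and $\gamma(\mathcal Z_u)\le4\theta t/n$. This contradicts (6), because $8e\theta=\delta$ and $t\ge\sqrt n$.

Therefore the average of $H_I(k_j)$ over any $t$ keys is at most $p+7\delta$. ∎

## C From Rectangles to Positive Students

Write $|B|$ for the sum of the entries of a nonnegative matrix.

**Lemma 10.** Suppose that $G\subset[n]^2$ has density at most $p$ in every rectangle $I\times J$ of area greater than $H$. If $B$ has nonnegative rank at most $m'$, then for every $\lambda>0$,
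$$\sum_{(i,j)\in G}\min(B_{ij},\lambda)\le p|B|+2\sqrt{\lambda Hm'|B|}.$$

*Proof.* Take one term $uv^\top$ of the factorization. Order the rows and columns so that $u$ and $v$ are nonincreasing, and set $u_{n+1}=v_{n+1}=0$. Then
$$uv^\top=\sum_{s,t}(u_s-u_{s+1})(v_t-v_{t+1})\,\mathbf 1_{[s]\times[t]}=X+Y,$$
where $X$ collects the terms with $st>H$. The mass of $X$ on $G$ is at most $p|uv^\top|$. The matrix $Y$ is at most $uv^\top$ and is supported on $\{ij\le H\}$. By Cauchy–Schwarz and $\sum_{j\le x}j^{-1/2}\le2\sqrt x$,
$$\sum_{i,j}\min(Y_{ij},\lambda)\le\sqrt\lambda\sum_{ij\le H}\sqrt{u_iv_j}\le\sqrt\lambda\Big(\sum_{ij\le H}u_i\sqrt{\tfrac ij}\Big)^{1/2}\Big(\sum_{ij\le H}v_j\sqrt{\tfrac ji}\Big)^{1/2}\le2\sqrt{\lambda H|uv^\top|}.$$
Sum over the $m'$ terms, using subadditivity of $\min(\cdot,\lambda)$ and Cauchy–Schwarz once more. ∎

**Proposition 11** (*Domination*). For fixed $y\in\mathbb R$ and $\Lambda>0$,
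$$\sup_{B\in\mathcal B_m}\big\langle b\,\mathbf 1\{b\le\Lambda,\ w>\tau R+y\}\big\rangle\le\Phi(-y/\Delta)+o_P(1).$$

*Proof.* Fix $\kappa\in(0,1)$ and cut $[n]$ into consecutive intervals of length $\lceil\kappa^2n\rceil$, the last possibly shorter. Discard the entries with $i\le\kappa n$, and those with $i,j$ in the same or adjacent intervals. For large $n$, the discarded entries have $\langle\cdot\rangle$-measure at most $5\kappa$. They contribute at most $5\kappa\Lambda$.

Since $\nu=o(n)$, what remains of $B$ has nonnegative rank at most $m'=\lceil\kappa^{-2}\rceil^2m$. Its total mass is at most $n$. On its entries, $b\le\Lambda$ implies $B_{ij}\le\lambda:=\Lambda/(\kappa n)$. Apply Lemmas 9 and 10 with $H=cn^2/m$. With probability tending to one, the supremum is at most
$$5\kappa\Lambda+\Phi(-y/\Delta)+7\delta+2\lceil\kappa^{-2}\rceil\sqrt{c\Lambda/\kappa}.$$
Choose $\kappa$ and $\delta$ small, and then choose $c$ small. ∎

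## D Proof of Theorem 1(i)

Fix constants $C,\Lambda>1$. We write $\mathrm{err}$ for any quantity that is bounded, uniformly in $B$, by $\epsilon_1(C)+\epsilon_2(C,\Lambda)+o_P(1)$. Here $\epsilon_2\to0$ as $\Lambda\to\infty$ with $C$ fixed, and $\epsilon_1\to0$ as $C\to\infty$. The inequalities to be proved do not involve $C$ or $\Lambda$, so it suffices to prove them up to $\mathrm{err}$.

Let $E=\{b>\Lambda\}$, so that $\langle\mathbf 1_E\rangle\le1/\Lambda$. By Lemma 7 and uniform integrability,
$$\langle a\mathbf 1_E\rangle\le\Lambda^{-1/2}+\langle(a-\sqrt\Lambda)_+\rangle=\mathrm{err},\qquad\langle a^*\mathbf 1_E\rangle=\mathrm{err}.\tag{7}$$

**Total variation.** Consider the set $\{g>0\}\setminus E$. By Lemmas 7 and 8 and by (7), the teacher gives it mass at least $\Phi(\Delta/2)-\mathrm{err}$. By Proposition 11, the student gives it mass at most $\Phi(-\Delta/2)+\mathrm{err}$. This proves the second inequality.

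**The loss.** We may assume that $b>0$ on the visible entries, since otherwise $\mathcal L(B)=\infty$. Let $g_C$ be $g$ clipped to $[-C,C]$. Set $f=g_C$ off $E$ and $f=-C$ on $E$. With $r(x)=x-1-\log x\ge(\sqrt x-1)^2$, we have the identity
$$\mathcal L(B)=\langle af\rangle+1-\langle be^f\rangle+X,\qquad X=\big\langle a\,r(be^f/a)\big\rangle.$$
Lemmas 7 and 8 and (7) give
$$\langle af\rangle\ge\langle ag_C\rangle-2C\langle a\mathbf 1_E\rangle\ge\tfrac12\Delta^2-\mathrm{err}.$$
By monotonicity and a finite grid, Proposition 11 holds uniformly for $y$ in bounded intervals. Hence
$$\begin{aligned}\langle be^f\rangle&=e^{-C}+\int_{-C}^Ce^t\,\big\langle b\,\mathbf 1\{b\le\Lambda,\ g>t\}\big\rangle\,dt\\&\le e^{-C}+\int_{\mathbb R}e^t\,\mathbb P\big(\Delta Z-\tfrac12\Delta^2>t\big)\,dt+o_P(1)=1+\mathrm{err}.\end{aligned}$$
Therefore
$$\mathcal L(B)\ge\tfrac12\Delta^2+X-\mathrm{err}.\tag{8}$$

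**The remainder.** Put $\tilde a=ae^{-g_C}$. Then
$$\mathrm{TV}(B,A^T)\le\langle a^*\mathbf 1_E\rangle+\langle(a^*-\tilde a)_+\rangle+\langle(\tilde a-b)_+\mathbf 1_{E^c}\rangle.$$
The first term is $\mathrm{err}$. By Lemmas 7 and 8, the second equals
$$\mathbb E_T\big(1-e^{-g_C}L_S/L_T\big)_++o_P(1)\le P_T(g<-C)+o_P(1)=\mathrm{err}.$$
For the third term, note that off $E$,
$$a\,r(be^f/a)\ge e^{g_C}\big(\sqrt b-\sqrt{\tilde a}\big)^2,\qquad(\tilde a-b)_+\le2\sqrt{\tilde a}\,\big|\sqrt b-\sqrt{\tilde a}\big|.$$
Cauchy–Schwarz bounds this term by $2\langle ae^{-2g_C}\rangle^{1/2}X^{1/2}$. By Lemmas 7 and 8,
$$\langle ae^{-2g_C}\rangle=\mathbb Ee^{-2\Delta Z-\Delta^2}+\mathrm{err}=e^{\Delta^2}+\mathrm{err}.$$
Since $\mathrm{TV}\le1$, we obtain $X\ge\frac14e^{-\Delta^2}\mathrm{TV}(B,A^T)^2-\mathrm{err}$. Substituting in (8) completes the proof. ∎

## E Proof of Theorem 1(ii)

**Construction.** Let $T'=(1-R^{-1/3})T$ have singular value decomposition $U\Sigma V^\top$, so that $\operatorname{tr}\Sigma\le R-R^{2/3}$. Put $x=\Sigma^{1/2}U^\top q$ and $y=\Sigma^{1/2}V^\top k$. Draw $\omega_1,\dots,\omega_{m-1}$ independently from $\gamma$. For $\varepsilon\in(0,1)$, use the kernel
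$$K(q,k)=\varepsilon+\frac{e^{-|T'^\top q|^2/2}}{m-1}\sum_{l<m}e^{\omega_l^\top x-|x|^2/2}\,e^{\omega_l^\top y-|y|^2/2}.$$
It has $m$ nonnegative features. With $z=x+y$, it equals $\varepsilon+L_{T'}\bar\zeta$, where $\bar\zeta$ is the average of the variables $\zeta_l=e^{\omega_l^\top z-|z|^2/2}$.

**The random features concentrate.** Under $P_0$, the variable $|z|^2/2$ has mean $\operatorname{tr}\Sigma$ and variance at most $2\beta^2$. So $|z|^2/2\le R-\frac34R^{2/3}$ with probability tending to one. Fix such a $z$ and let $\Gamma=\exp(R-\frac12R^{2/3})$. By Chebyshev's inequality,
$$\mathbb E[\zeta_l;\zeta_l>\Gamma]=\mathbb P\big(|z|^2/2+|z|Z>\log\Gamma\big)\le32R^{-1/3}.$$
The variable $\zeta_l\mathbf 1\{\zeta_l\le\Gamma\}$ has variance at most $\Gamma$. Hence
$$\mathbb E|\bar\zeta-1|\le\sqrt{\Gamma/(m-1)}+64R^{-1/3}\to0.$$
Also $L_{T'}/L_T\to1$ in probability, because $\|T'-T\|_F\to0$. Thus $K/(L_T+\varepsilon)\to1$ in probability, over $\omega$ and $P_0$. By uniform integrability of $L_S$, the same holds under $P_S$.

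**The entropy of the teacher.** We claim that $\mathbb E\langle a\log a\rangle\le\frac12\|S\|_F^2$. Given $q_i$, the logits of row $i$ are $\lambda Z_j$, with $\lambda=|S^\top q_i|$ and independent standard normal $Z_j$. Let $\Psi(t)=\log\big(\frac1{n_i}\sum_je^{tZ_j}\big)$. The row contributes $\lambda\Psi'(\lambda)-\Psi(\lambda)$.

Gaussian integration by parts gives $\mathbb E\Psi'(t)=t(1-v(t))$, where $v(t)=\mathbb E\,e^{\Psi(2t)-2\Psi(t)}/n_i\in[0,1]$ is the expected sum of the squared softmax weights. Convexity of $\Psi$ makes $v$ nondecreasing on $[0,\infty)$. The expected contribution is therefore
$$\lambda^2(1-v(\lambda))-\int_0^\lambda t(1-v(t))\,dt\le\tfrac12\lambda^2.$$
Averaging over $q_i$ proves the claim.

**The loss.** Let $\bar K_i$ be the row means of $K$, so that $b_{ij}=K_{ij}/\bar K_i$ and $\mathbb E\bar K_i=1+\varepsilon$. Then
$$\mathcal L(B)\le\langle a\log a\rangle-\big\langle a\log\min(K,1/\varepsilon)\big\rangle+\frac1n\sum_i\log\bar K_i.$$
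The logarithm in the middle term is bounded. Lemma 7 and the two preceding paragraphs give
$$\mathbb E\mathcal L(B)\le\tfrac12\|S\|_F^2-\mathbb E_S\log L_T+\mathbb E_S\big(\log L_T-\log\tfrac1\varepsilon\big)_++\varepsilon+o(1).$$
The first two terms sum to $\frac12\Delta^2$. The third tends to zero with $\varepsilon$, uniformly in $n$, because $\log L_T$ is bounded in $L^2(P_S)$.

Let $\varepsilon\to0$ slowly, and fix a draw of the $\omega_l$ that is no worse than average. Then $\mathbb E\mathcal L(B)\le\frac12\Delta^2+o(1)$. Since $\mathcal L(B)\ge0$, part (i) forces $\mathcal L(B)=\frac12\Delta^2+o_P(1)$ and $\mathrm{TV}(B,A^T)=o_P(1)$. The claim about $\mathrm{TV}(B,A^S)$ follows from (2) and part (i). ∎

## F Proof of Theorem 2

Let $(Q,K)\sim P_S$ have density $p$. Its canonical correlations are $\rho_i=s_i/\sqrt{1+s_i^2}$. They satisfy $\operatorname{artanh}\rho_i=\operatorname{arsinh}s_i$ and $1-\rho_i^2=(1+s_i^2)^{-1}$.

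Write $F=F_S$, so that $F(0)=I(Q;K)$. The function $F$ is continuous and has slope $-\sigma/\sqrt{1+\sigma^2}$. It is therefore convex, and strictly decreasing until it reaches zero.

**Lower bound.** We use the following result of Sula and Gastpar (2021, 2022). For jointly Gaussian vectors with canonical correlations $\rho_i$, any $\lambda\in[0,1)$ and any random variable $W$,
$$I(Q;K\mid W)\le-\tfrac12\sum_i\log\big(1-\min(\rho_i,\lambda)^2\big)\ \Longrightarrow\ I(W;Q,K)\ge\sum_i(\operatorname{artanh}\rho_i-\operatorname{artanh}\lambda)_+.$$
Taking $\lambda=\sigma/\sqrt{1+\sigma^2}$ and using strict monotonicity, $I(W;Q,K)\le R$ implies $I(Q;K\mid W)\ge F(R)$.

The law $\pi(dq,dk)=\gamma(dq)B_q(dk)$ is a mixture of $m$ product distributions $\pi_1,\dots,\pi_m$. Given $(Q,K)$, draw $W\in[m]$ from the posterior over components under $\pi$. By the chain rule, the student's loss is
$$\mathrm{KL}(P_S\|\pi)\ge\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Q,K\mid W)\,\|\,\pi_W\big)\ge I(Q;K\mid W).$$
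Since $I(W;Q,K)\le\log m$, this is at least $F(\log m)$.

**Upper bound.** Any mixture $\pi$ of $m$ positive product densities defines a student through its conditional laws, with loss at most $\mathrm{KL}(p\|\pi)$. The product of the marginals gives $\ell_m\le F(0)$, so we may assume that $m$ is large.

Let $R'=R-R^{2/3}$, with threshold $\sigma$, and put $\lambda=\sigma/\sqrt{1+\sigma^2}$. In canonical coordinates of unit variance, write
$$Q_i=c_iW_i+\sqrt{1-c_i^2}\,\xi_i,\qquad K_i=c_iW_i+\sqrt{1-c_i^2}\,\xi_i',\qquad c_i^2=\frac{(\rho_i-\lambda)_+}{1-\lambda}.$$
Here $W\sim\gamma$, and the $(\xi_i,\xi_i')$ are standard normal pairs with correlation $\min(\rho_i,\lambda)$, independent of each other and of $W$. Gaussian determinants give $I(W;Q,K)\le R'$ and $I(Q;K\mid W)=F(R')$.

Define the information densities
$$\iota_0=\log\frac{p(q,k)}{p(q)p(k)},\qquad\iota_1=\log\frac{p(q,k\mid w)}{p(q,k)},\qquad\iota_2=\log\frac{p(q,k\mid w)}{p(q\mid w)p(k\mid w)}.$$
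The variance of a Gaussian information density is the sum of the squared canonical correlations, which is at most twice its mean. So, with $J=1+F(0)$,
$$\operatorname{Var}\iota_1\le2R,\qquad\mathbb E\iota_0^2\le J^2,\qquad\mathbb E\iota_2^2\le J^2.$$
For $\Gamma=\exp(R-\frac12R^{2/3})$, Chebyshev's inequality gives $\mathbb P(e^{\iota_1}>\Gamma)\le8R^{-1/3}$. Define $\varepsilon$ by $\varepsilon^2=\sqrt{\Gamma/(m-1)}+\sqrt{8R^{-1/3}}$. It depends only on $m$ and tends to zero, so we may assume $\varepsilon\le1/2$.

Draw $w_1,\dots,w_{m-1}\sim\gamma$, independently of each other and of $(Q,K)$, and set
$$\pi(q,k)=\varepsilon\,p(q)p(k)+\frac{1-\varepsilon}{m-1}\sum_{l<m}p(q\mid w_l)p(k\mid w_l).$$
Let $\zeta=e^{\iota_1}\mathbf 1\{e^{\iota_1}\le\Gamma\}$. Let $V$ and $Y$ be the averages of $\zeta$ and $\zeta\iota_2$ over the points $(Q,K,w_l)$. Put $f=\mathbb E[\iota_2\mid Q,K]$, so that $\mathbb Ef=F(R')$ and $\mathbb Ef^2\le J^2$.

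Bound the conditional variances using $\zeta^2\le\Gamma e^{\iota_1}$, and the truncation errors by Cauchy–Schwarz. This gives
$$\mathbb E|V-1|\le\varepsilon^2,\qquad\mathbb E|Y-f|\le\varepsilon^2J.$$
By Jensen's inequality, $\pi/p\ge(1-\varepsilon)Ve^{-Y/V}$ when $V>0$. So on the event $|V-1|\le\varepsilon$,
$$\log(p/\pi)\le4\varepsilon+Y+2\varepsilon|Y|.$$
The complement has probability at most $\varepsilon$, and there $\log(p/\pi)\le\iota_0+\log(1/\varepsilon)$. Taking expectations and using Cauchy–Schwarz,
$$\mathbb E\,\mathrm{KL}(p\|\pi)\le F(R')+O(\sqrt\varepsilon)\,J,$$
with a universal constant. Convexity gives $F(R')\le F(R)+R^{-1/3}F(0)$. Some draw of the $w_l$ is no worse than average, which proves the theorem. ∎

## G Proof of Proposition 4

Taylor polynomials of the exponential of even degree are positive. The monomials in $k$ of degree at most $p$ supply the $\binom{d+p}p$ features.

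Let $h=e^{-|S^\top q|^2/2}\sum_{l\le p}(q^\top Sk)^l/l!$. Given $q$ with $|S^\top q|\le\rho$,
$$\mathbb E_k|h-L_S|\le\eta_p:=\frac{\mathbb E\big[|\rho Z|^{p+1}e^{\rho|Z|}\big]}{(p+1)!}.$$
Here $\eta_p\to0$ as $p\to\infty$, because $\sum_p\eta_p\le\mathbb Ee^{2\rho|Z|}<\infty$. The expected fraction of rows with $|S^\top q_i|>\rho$ is at most $\beta^2/\rho^2$.

Normalizing a nonnegative vector at most doubles its $\ell^1$ distance to a probability vector. By Lemma 7,
$$\limsup_n\mathbb E\,\mathrm{TV}(B,A^S)\le\beta^2/\rho^2+\eta_p.$$
Choose $\rho$ large, and then $p$ large. ∎
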